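\documentclass[a4paper,11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\SC}{SC}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\bf Nearly Tight Bounds for Truthful Interval Covering\\ with Known Unequal Lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In truthful interval covering, a public interval of fixed length is placed on the line so as to minimize the total uncovered length of $n$ intervals, whose positions are reported by strategic agents. Small constant approximation ratios are achievable when all lengths coincide. For known but unequal lengths, previous work gave only a linear guarantee. We determine the optimal ratio in this setting, in the worst case over the lengths, exactly for deterministic mechanisms and up to a logarithmic factor for mechanisms that are truthful in expectation. The deterministic ratio is $n-1$. For randomized mechanisms there are two regimes. If some agent's interval is at least as long as the covering interval, we give a truthful-in-expectation mechanism with ratio $O(\sqrt{n\log n})$ and prove a lower bound of $\Omega(\sqrt{n/\log n})$. If the covering interval is longer than all agent intervals, even by an arbitrarily small margin, the lower bound rises to $\Omega(n/\log n)$.
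\end{abstract}

\medskip
\noindent\textbf{Keywords:} mechanism design without money; truthfulness in expectation; approximation ratio; random sampling; interval covering

\section{Introduction}\label{sec:intro}
Deligkas et al.~\cite{deligkas2024} proposed the truthful interval covering (TIC) problem as a model for providing a public good of limited extent, such as the hours during which a shared generator runs. Each agent requests an interval, the planner positions a covering interval of fixed length, and the cost of an agent is the part of her request that remains uncovered. As is usual in \emph{approximate mechanism design without money}~\cite{procaccia2013}, the planner has to elicit the requests truthfully without using payments.

Most of what is known assumes that every request has exactly the length of the covering interval. The optimal deterministic ratio for the social cost is then asymptotically $2$~\cite{deligkas2024}. Voudouris~\cite{voudouris2026} showed that the best lottery over order statistics has ratio $\frac32-\frac{1}{2\lfloor n/2\rfloor}$, proved a lower bound of $9/8$ for universally strategyproof mechanisms with four agents, and asked about the power of truthfulness in expectation. Much less is known when the requests differ in length. If lengths are private, no meaningful guarantee is possible~\cite{deligkas2024}. If they are public, aligning the covering interval with the longest request is truthful and has a linear ratio~\cite{deligkas2024}; this rule needs the longest request to be at least as long as the covering interval. To our knowledge, neither a sublinear upper bound nor a super-constant lower bound was known for public lengths. We close this gap up to a logarithmic factor; see Table~\ref{tab:results}.

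\begin{table}[t]
\centering
\caption{Approximation ratios for the social cost, in the worst case over public lengths. The covering interval has length $1$, and $\ell_1$ is the largest length of an agent.}
\label{tab:results}
\small
\begin{tabular}{@{}lcc@{}}
\toprule
 & $\ell_1\ge1$ & $\ell_1<1$ \\
\midrule
Deterministic, exact value & $n-1$ & $n-1$ \\
Truthful in expectation, upper bound & $O(\sqrt{n\log n})$ & $n-1$ \\
Truthful in expectation, lower bound & $\Omega(\sqrt{n/\log n})$ & $\Omega(n/\log n)$ \\
\bottomrule
\end{tabular}
\end{table}

Our main contribution is a truthful-in-expectation mechanism with ratio $O(\sqrt{n\log n})$ for all public lengths such that some request is at least as long as the covering interval. The difficulty is that many short requests should be served when they are close to the longest one and ignored when they are far from it. The longest agent then has a reason to exaggerate her distance from them, and they have a reason to understate it. In our mechanism, a random sample of the agents pulls the outcome away from the longest agent, and the reach of a group is a random multiple of a slightly superadditive function of its lengths. For every realization, no sampled agent can gain by lying. The distribution of the multiplier ensures that, in expectation, the longest agent loses at least as much from a lie as she gains.

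We then show that the exponent $1/2$ is optimal. The same construction gives a lower bound of $\Omega(n/\log n)$ as soon as the covering interval is longer than every request, using only two distinct lengths. Both bounds apply to all mechanisms that are truthful in expectation. Finally, we show that the optimal deterministic ratio is exactly $n-1$ in both regimes. Randomization, which can gain only a constant factor for equal lengths, thus gains a polynomial factor in the first regime and at most a logarithmic factor in the second. We do not improve the constants for equal lengths.

Several ingredients have precedents. The preferences in our model are single-plateaued~\cite{moulin1984,berga1998}, except that an agent is indifferent among all distant locations. Fotakis and Tzamos~\cite{fotakis2013} study facility location with a common concave cost function, whereas here the truncation level varies from agent to agent. Our decomposition of costs into thresholds plays a role similar to that of the shifted grid in~\cite{voudouris2026}. Mixing in a strictly truthful rule to absorb a small incentive to lie is an idea of Nissim et al.~\cite{nissim2012}, and one step of our analysis is a weighted form of the sampling lemma of G\"artner and Welzl~\cite{gartner2001}. The randomized lower bound limits what can be achieved by deliberately wasteful outcomes, which act like burnt money~\cite{hartline2008}. The deterministic lower bound moves agents gradually, as does the one in~\cite{deligkas2024}. All proofs below are self-contained.

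\section{Model and the priority rule}\label{sec:model}
Each of $n\ge2$ agents has an interval $I_i=[s_i,s_i+\ell_i]$. The position $s_i\in\R$ is private and the length $\ell_i$ is public. We index the agents so that $\ell_1\ge\dots\ge\ell_n>0$, and we scale the line so that the covering interval is $[y,y+1]$ for some location $y\in\R$. The cost of agent $i$ is $c_i(y)=\ell_i-|I_i\cap[y,y+1]|$. For a given profile, $\SC(y)=\sum_i c_i(y)$ is the social cost and $\OPT=\min_y\SC(y)$.

The best locations for agent $i$ form her \emph{plateau} $P_i=[a_i,b_i]$, whose endpoints are $s_i$ and $s_i+\ell_i-1$. Its length $|\ell_i-1|$ is public, so we may assume that agents report plateaus. Setting $h_i=\min\{1,\ell_i\}$, we have $c_i(y)=(\ell_i-h_i)+d_i(y)$, where
\begin{equation}\label{eq:cost}
d_i(y)=\min\{h_i,\dist(y,P_i)\}
=\int_{a_i-h_i}^{a_i}\one[y<z]\,dz+\int_{b_i}^{b_i+h_i}\one[y>z]\,dz .
\end{equation}
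Only $d_i$ matters for incentives. This function is $1$-Lipschitz, non-increasing on $(-\infty,b_i]$, and non-decreasing on $[a_i,\infty)$. Moreover, for any locations $y$ and $o$,
\begin{equation}\label{eq:excess}
d_i(y)-d_i(o)\le\min\{h_i,|y-o|\}.
\end{equation}

A mechanism maps the lengths and the reports to a possibly random location. It is \emph{truthful in expectation} if no agent can lower her expected cost by misreporting, whatever the others report. A deterministic mechanism with this property is \emph{strategyproof}, and a report-independent lottery over strategyproof mechanisms is \emph{universally strategyproof}. A mechanism has \emph{approximation ratio} at most $\rho$ if its expected social cost is at most $\rho\cdot\OPT$ on every profile.

All mechanisms that we construct commute with the reflection $z\mapsto-z$ of plateaus and locations. For such a deterministic mechanism, \eqref{eq:cost} gives a simple test. Let $y$ be the outcome when agent $i$ is truthful and $y'$ the outcome when she lies. She can never gain if, for all profiles and all lies,
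\begin{equation}\label{eq:test}
y'\ge z\ \Longrightarrow\ y\ge z\qquad\text{for every }z\in[a_i-h_i,a_i].
\end{equation}
Indeed, \eqref{eq:test} handles the first integral in~\eqref{eq:cost}, and its reflection handles the second.

For the lower bounds we need a standard observation (see, e.g., Lu et al.~\cite{lu2010}).

\begin{lemma}[Identical agents]\label{lem:group}
Under a mechanism that is truthful in expectation, a group of agents with the same interval cannot lower their common expected cost by misreporting together.
\end{lemma}

\begin{proof}
Change their reports one at a time. Each step is a lie by a single agent whose true cost function is the common one, so it does not decrease the expectation of that function.
\end{proof}

\paragraph{The priority rule}
Let $S$ be a set of agents, and add a fictitious agent $n+1$ with plateau $\{0\}$. Start with $J=\R$. For each $i\in S\cup\{n+1\}$ in increasing order, replace $J$ by the set of its points that are closest to $P_i$. At the end $J$ is a single point, which we denote by $\mu(S)$. This is a serial dictatorship in which longer agents go first.

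\begin{lemma}[Decisive agents]\label{lem:priority}
For $z\in\R$, call the first $j\in S\cup\{n+1\}$ with $a_j\ge z$ or $b_j<z$ \emph{decisive at $z$}. Then $\mu(S)\ge z$ if and only if $a_j\ge z$. Moreover, at most one $i\in S$ satisfies $\mu(S\setminus\{i\})>\mu(S)$.
\end{lemma}

\begin{proof}
Every agent before $j$ has $a_i<z\le b_i$. Hence, when $j$ is processed, $J$ contains $z$ and some point smaller than $z$. The new $J$ lies in $[z,\infty)$ if $a_j\ge z$, and in $(-\infty,z)$ if $b_j<z$. Later steps only shrink $J$, which proves the first statement.

By reflection, whether $\mu(S)\le z$ is determined by the first agent with $b_j\le z$ or $a_j>z$. Take $z=\mu(S)$. Deleting any agent other than this one preserves the inequality.
\end{proof}

\section{A mechanism with sublinear ratio}\label{sec:upper}
Throughout this section, $\ell_1\ge1$. We set
\[
L=\log_2 n,\qquad K=2\sqrt{nL},\qquad \lambda=\min\{1,\ell_1-1\},
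\]
so that $L\ge1$ and $K>2L$. Every agent $i\ge2$ receives a \emph{weight} and a \emph{sampling probability},
\[
w_i=\max\{h_i,\lambda\},\qquad \pi_i=\frac{h_i}{w_i\sqrt n}.
\]
Weights are non-increasing in $i$. In the central case $\ell_1=1$, they are simply the lengths, and $\pi_i=1/\sqrt n$. For $T\subseteq\{2,\dots,n\}$, let $w(T)=\sum_{i\in T}w_i$, and define the \emph{strength} of $T$ by
\[
\|T\|=\Bigl(\sum_{i\in T}w_i^{1/q}\Bigr)^{q},\qquad q=1+\frac1L .
\]
We call $T$ \emph{heavy} if $\|T\|\ge 1/(2K)$.

\begin{lemma}[Superadditivity]\label{lem:strength}
We have $w(T)\le\|T\|\le2w(T)$. If $T$ and $T'$ are disjoint, then
\[
\|T\cup T'\|\ge\|T\|+\|T'\|+\frac1L\min\{\|T\|,\|T'\|\}.
\]
\end{lemma}

\begin{proof}
Since $q\ge1$, we have $w(T)\le\|T\|$. The power mean inequality gives $\|T\|\le n^{q-1}w(T)=2w(T)$. For the second statement, suppose that $\|T\|\ge\|T'\|>0$ and put $\xi=\|T'\|/\|T\|$. Then $\|T\cup T'\|=\|T\|\,(1+\xi^{1/q})^q$. The function $(1+\xi^{1/q})^q$ is concave, as its derivative $(1+\xi^{-1/q})^{q-1}$ is decreasing. On $[0,1]$ it is therefore at least $1+(2^q-1)\xi$. Finally, $2^q-2\ge(2\ln2)/L\ge1/L$.
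\end{proof}

\paragraph{Reach}
Fix a set $S\subseteq\{2,\dots,n\}$ and a multiplier $\beta\in[2L,K]$. The agents of $S$ who want to move to the right of a point $u$ are $S^+_u=\{i\in S:a_i>u\}$. A set $T\subseteq S_u^+$ is \emph{viable at $(u,\beta)$} if
\[
a_i-w_i\le u+\beta\|T\|\qquad\text{for all }i\in T.
\]
The empty set is viable, and so is any union of viable sets. Hence there is a largest viable set $T_\beta(u)$. We define
\[
\phi_\beta(u)=
\begin{cases}
+\infty,&\text{if $S_u^+$ is heavy},\\
u+\beta\|T_\beta(u)\|,&\text{otherwise},
\end{cases}
\qquad\qquad
y^+_\beta(x)=\min_{u\ge x}\phi_\beta(u).
\]
In words, $\phi_\beta(u)$ is how far the agents to the right of $u$ can pull the outcome from $u$. A pull that starts at $x$ must respect the limit set at every point that it passes.

The left versions are obtained by reflection. Let $S_u^-=\{i\in S:b_i<u\}$. We set $\phi^-_\beta(u)=-\infty$ if $S_u^-$ is heavy. Otherwise $\phi_\beta^-(u)=u-\beta\|T\|$, where $T$ is the largest subset of $S_u^-$ with $b_i+w_i\ge u-\beta\|T\|$ for all $i\in T$. Finally, $y^-_\beta(x)=\max_{u\le x}\phi_\beta^-(u)$.

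We will use the following facts and their reflections. We omit $\beta$ when it is fixed.
\begin{itemize}
\item[(F1)] We always have $\phi(u)\ge u$. If $\phi(u)$ is finite, then $\phi(v)<v+\frac12$ for all $v\ge u$.
\item[(F2)] If no $a_i$ with $i\in S$ lies in $(u,v)$, then $\phi$ is non-decreasing on $[u,v)$. Hence the minimum defining $y^+(x)$ is attained. Also, $y^+(x)$ is finite, at least $x$, and non-decreasing in $x$.
\item[(F3)] If $T\subseteq S_u^+$, $z\le u+\beta\|T\|$, and $a_i-w_i\le z$ for all $i\in T$, then $\phi(u)\ge z$.
\item[(F4)] If $i\in S$, $z\in[a_i-w_i,a_i]$, and $z\le b_1$, then $y^+(a_1)\ge z$.
\end{itemize}
The first three follow directly from the definitions. For (F4), consider $u\in[a_1,z)$ with $\phi(u)$ finite. Then $i\in S_u^+$, so $\lambda\le w_i<1$ and thus $\lambda=b_1-a_1$. It follows that $u+\beta w_i\ge b_1\ge z$, and (F3) applies with $T=\{i\}$.

\paragraph{The {\sc Sampled-Reach} mechanism}
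\begin{enumerate}
\item With probability $10L/(K+8L)$, output $a_1$ or $b_1$, each equally likely.
\item Otherwise, include each agent $i\ge2$ in $S$ independently with probability $\pi_i$, and independently draw $\beta$ uniformly from $[2L,K]$. With $\mu=\mu(S)$, output
\begin{equation}\label{eq:output}
y=
\begin{cases}
\min\{\mu,\,y^+_\beta(a_1)\},&\text{if }\mu>b_1,\\
\mu,&\text{if }a_1\le\mu\le b_1,\\
\max\{\mu,\,y^-_\beta(b_1)\},&\text{if }\mu<a_1.
\end{cases}
\end{equation}
\end{enumerate}

\begin{example}
Let $\ell_1=1$ and $P_1=\{0\}$. Suppose that $S$ consists of a single agent of length $\ell<1/(2K)$, whose plateau starts at $D>0$. Then $\mu=D$. The output is $0$ if $\beta\ell<D-\ell$, and it is $\min\{D,\beta\ell\}$ otherwise. By moving left, agent $1$ escapes the pull for a few more values of $\beta$. However, she also moves the outcome away from herself whenever the pull would have failed anyway. Uniformity of $\beta$ nearly balances these effects, and Step~1 covers the difference.
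\end{example}

\begin{theorem}[Sublinear upper bound]\label{thm:upper}
For every $n\ge2$ and all public lengths with $\ell_1\ge1$, {\sc Sampled-Reach} is truthful in expectation and has approximation ratio at most $48\sqrt{n\log_2n}$.
\end{theorem}

The theorem follows from the next three lemmas.

\begin{lemma}[Agents other than the longest]\label{lem:others}
For every realization of the random choices, no agent $i\ge2$ can gain by misreporting.
\end{lemma}

\begin{proof}
Agent $i$ has no influence unless Step~2 is executed and $i\in S$. Fix such a realization. Write $y^+=y^+(a_1)$ and $y^-=y^-(b_1)$, and use primes for quantities computed after $i$ lies. The points $a_i$ and $b_i$ refer to her true plateau. We verify~\eqref{eq:test}, so let $z\in[a_i-h_i,a_i]$ and suppose that $y'\ge z$.

\medskip
\noindent\textbf{Case 1: $\mu\ge z$.}
By~\eqref{eq:output}, it suffices to show that $y^+\ge z$. If $z\le b_1$, this is (F4). Otherwise $y'\ge z>b_1$, which forces $(y^+)'\ge z$. Consider any $u\in[a_1,z)$. Under the truthful report, $i\in S_u^+$, and so $(S_u^+)'\subseteq S_u^+$. If $\phi(u)$ is finite, then so is $\phi'(u)$, and
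\[
\phi'(u)=u+\beta\|T'(u)\|\ge z\ge a_i-w_i.
\]
Thus $T'(u)$ is also viable under the truthful report, whether or not it contains $i$, and $\phi(u)\ge z$. For $u\ge z$ the same inequality holds by (F1). Hence $y^+\ge z$.

\medskip
\noindent\textbf{Case 2: $\mu<z$.}
Since $a_i\ge z$, the agent $j$ that is decisive at $z$ precedes $i$ and has $b_j<z$. She remains decisive after the lie, so $\mu'<z\le y'$. By~\eqref{eq:output}, this means that $\mu'<a_1$ and $(y^-)'\ge z$.

We first show that $\mu<a_1$. If $b_j\ge a_1$, the reflection of (F4) would give $(y^-)'\le b_j<z$. Hence $b_j<a_1$. The agent that is decisive at $a_1$ is therefore $j$ or an earlier agent, regardless of the report of $i$. So $\mu'<a_1$ implies $\mu<a_1$, and consequently $y\ge y^-$.

It remains to show that $y^-\ge z$. Choose $u\le b_1$ with $(\phi^-)'(u)\ge z$. Then $(S_u^-)'$ is not heavy, and it contains $j$ because $u\ge z>b_j$. Hence $w_i\le w_j<1/2$. This gives $\ell_i<1/2$ and $b_i>a_i+\frac12\ge z+\frac12$.
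\begin{itemize}
\item If $u\le b_i$, then $S_u^-=(S_u^-)'\setminus\{i\}$, and so $\phi^-(u)\ge(\phi^-)'(u)\ge z$.
\item If $u>b_i$, then $S_{b_i}^-\subseteq(S_u^-)'$ is not heavy, and so $\phi^-(b_i)>b_i-\frac12>z$.
\end{itemize}
In both cases we have found a point not exceeding $b_1$ at which $\phi^-$ is at least $z$. Thus $y^-\ge z$.
\end{proof}

\begin{lemma}[The longest agent]\label{lem:longest}
Conditionally on any sample $S$, agent $1$ cannot lower her expected cost by misreporting.
\end{lemma}

\begin{proof}
We may draw $S$ before choosing between the two steps. The point $\mu$ and the functions $\phi_\beta$ do not depend on the report of agent $1$. Let $[a_1,b_1]$ be her true plateau. If $\mu\in[a_1,b_1]$, truthful reporting always gives $d_1=0$. By reflection, we may thus assume that $\mu>b_1$. Put
\[
Y_\beta(x)=\min\{\mu,y_\beta^+(x)\}.
\]
Under the truthful report, Step~1 gives $d_1=0$ and Step~2 outputs $Y_\beta(a_1)\ge a_1$.

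Suppose that she reports a plateau with left endpoint $x$. If $x>a_1$, the output of Step~2 is either $Y_\beta(x)$ or at least $\mu$. It is therefore at least $Y_\beta(a_1)$, and she does not gain. If $x\le a_1$, Step~2 outputs $Y_\beta(x)$. The expected value of $d_1$ is then at least $C(x)/(K+8L)$, where
\[
C(x)=5L\,d_1(x)+\int_{2L}^{K}d_1(Y_\beta(x))\,d\beta,
\]
with equality for $x=a_1$. It suffices to prove that $C(u)\ge C(v)$ whenever $u<v\le a_1$.

By subdividing $[u,v]$, we may assume that $\delta=v-u$ is at most the smallest weight, and that $(u,v)$ contains neither $a_1-1$ nor any $a_i$ with $i\in S$. By (F2),
\begin{equation}\label{eq:step}
y_\beta^+(u)=\min\{\phi_\beta(u),\,y^+_\beta(v)\}.
\end{equation}
Call $\beta$ \emph{critical} if $\phi_\beta(u)<y_\beta^+(v)$. If there is no critical $\beta$, the integrals in $C(u)$ and $C(v)$ agree, and we are done because $d_1(u)\ge d_1(v)$. So assume that some $\beta$ is critical. In particular, $S_u^+$ is not heavy. If $v\le a_1-1$, then (F1) gives $Y_\beta(u)\le Y_\beta(v)<a_1$ for all $\beta$, and we are done again. We may therefore assume that $[u,v]\subseteq[a_1-1,a_1]$, so that $d_1(u)-d_1(v)=\delta$.

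\emph{A constraint on critical multipliers.}
Let $\beta$ be critical and let $T\subseteq S_u^+$ be non-empty. Put $e=\max_{i\in T}a_i\ge v$ and $T'=T_\beta(e)$. The sets $T$ and $T'$ are disjoint subsets of $S_u^+$, and every $i\in T\cup T'$ has $a_i-w_i\le\phi_\beta(e)$. If $u+\beta\|T\cup T'\|\ge\phi_\beta(e)$, then (F3) gives $\phi_\beta(u)\ge\phi_\beta(e)\ge y_\beta^+(v)$, contrary to criticality. Hence $u+\beta\|T\cup T'\|<e+\beta\|T'\|$. By Lemma~\ref{lem:strength},
\begin{equation}\label{eq:critical}
\beta\|T\|+\frac{\beta}{L}\min\{\|T\|,\|T'\|\}<e-u .
\end{equation}
If some $i\in S$ had $a_i=v$, then \eqref{eq:critical} with $T=\{i\}$ would give $\beta w_i<\delta$, which is impossible. Thus $S_u^+=S_v^+$, and every set that is viable at $(u,\beta)$ is viable at $(v,\beta)$.

\emph{The loss from lying.}
If $T_\beta(v)$ is empty, then $Y_\beta(u)=u$ and $Y_\beta(v)=v$. If this holds for all $\beta$, we are done. Otherwise, let $t\in[2L,K]$ be the smallest multiplier with $T_t(v)\neq\emptyset$; it exists because viability is a closed condition. Step~1 and the multipliers below $t$ together contribute
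\begin{equation}\label{eq:loss}
5L\delta+(t-2L)\delta=(t+3L)\delta
\end{equation}
to $C(u)-C(v)$.

\emph{The gain from lying.}
Let $T=T_t(v)$ and $N=\|T\|\ge\delta$. Viability gives $e=\max_{i\in T}a_i\le v+(t+1)N$. For a critical $\beta\ge t$, inequality~\eqref{eq:critical} yields
\[
\frac\beta L\min\{N,\|T_\beta(e)\|\}<\delta+(t+1)N-\beta N\le2N .
\]
Since $\beta\ge2L$, the minimum is not $N$, and so $\beta\|T_\beta(e)\|<2LN$. Consequently,
\begin{equation}\label{eq:range}
y_\beta^+(v)\le\phi_\beta(e)\le v+(t+1+2L)N\qquad\text{for every critical }\beta\ge t.
\end{equation}

For $z>v$, let $B_z=\{\beta\in[t,K]:Y_\beta(u)<z\le Y_\beta(v)\}$. By~\eqref{eq:step}, every $\beta\in B_z$ is critical and satisfies $\phi_\beta(u)<z\le y_\beta^+(v)\le\phi_\beta(v)$. By~\eqref{eq:range}, $B_z$ is empty for $z>v+(t+1+2L)N$.

Next, let $\beta\in B_z$ and $\beta+\delta/N\le\beta'\le K$. Since $T_\beta(v)\supseteq T$, we have
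\[
u+\beta'\|T_\beta(v)\|\ge v+\beta\|T_\beta(v)\|=\phi_\beta(v).
\]
By (F3), $\phi_{\beta'}(u)\ge\phi_\beta(v)\ge z$, and so $\beta'\notin B_z$. Thus $B_z$ has measure $|B_z|\le\delta/N$. As $d_1$ is $1$-Lipschitz and non-increasing on $(-\infty,v]$, we conclude that
\[
\int_t^K\bigl(d_1(Y_\beta(v))-d_1(Y_\beta(u))\bigr)\,d\beta
\le\int_v^\infty|B_z|\,dz\le(t+1+2L)\delta .
\]
Together with~\eqref{eq:loss}, this gives $C(u)-C(v)\ge(L-1)\delta\ge0$.
\end{proof}

\begin{lemma}[Social cost]\label{lem:ratio}
The expected social cost of {\sc Sampled-Reach} is at most $48\sqrt{nL}\cdot\OPT$.
\end{lemma}

\begin{proof}
Let $o$ be an optimal location and put $\gamma=\min\{1,c_1(o)\}$. Since $c_1(o)=(b_1-a_1)+d_1(o)$,
\begin{equation}\label{eq:gamma}
\lambda\le\gamma\le\OPT
\qquad\text{and}\qquad
\min\{1,|x-o|\}\le\gamma\quad\text{for all }x\in P_1.
\end{equation}
By considering $h_i\ge\lambda$ and $h_i<\lambda$ separately, we also see that
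\begin{equation}\label{eq:sampling}
\min\{h_i,g\}=\sqrt n\,\pi_i\min\{w_i,g\}\qquad\text{for all }i\ge2\text{ and }g\ge\lambda.
\end{equation}
Call agent $i$ \emph{harmed} if $d_i(y)>d_i(o)$, and call the difference her \emph{excess}. We bound the expected total excess of the harmed agents.

In Step~1, every excess is at most $\gamma$ by~\eqref{eq:excess} and~\eqref{eq:gamma}. This step therefore contributes at most $(10L/K)\,n\gamma\le5\sqrt{nL}\cdot\OPT$.

For Step~2, fix $\beta$. By~\eqref{eq:output}, $y<\mu$ implies $y=y^+(a_1)$, and $y>\mu$ implies $y=y^-(b_1)$. Hence, whenever $y\ne o$, one of the following two events or one of their reflections occurs. For each event, we bound the expectation of the total excess multiplied by its indicator.

\medskip
\noindent\textbf{Event 1: $y=y^+(a_1)<o$.}
A harmed agent has $a_i>y$ and $a_i-h_i<o$. Since $y\ge a_1$, agent $1$ is not harmed. List the agents $i\ge2$ with $a_i-w_i\le o$ in non-increasing order of $a_i$; this list does not depend on $S$. The listed agents with $a_i>y$ form a prefix $H$, which contains all harmed agents. Each of them has excess at most $\min\{h_i,\gamma\}$.

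Choose $u\in[a_1,y]$ with $\phi(u)=y$. Then $H\cap S\subseteq S_u^+$ is not heavy. Since $\phi(u)<o$, (F3) gives $u+\beta\|H\cap S\|<o$. Therefore,
\[
w(H\cap S)<\min\{1,o-a_1\}\le\gamma .
\]
For a listed agent $i$, let $Z_i$ indicate that the sum of $\min\{w_j,\gamma\}$ over the sampled agents $j$ listed before $i$ is less than $\gamma$. In Event~1, $Z_i=1$ for all $i\in H$. The variable $Z_i$ is independent of whether $i\in S$, and we always have $\sum_{i\in S}Z_i\min\{w_i,\gamma\}\le2\gamma$, where the sum is over listed agents. By~\eqref{eq:sampling}, Event~1 contributes at most
\[
\sum_i\E[Z_i]\min\{h_i,\gamma\}
=\sqrt n\cdot\E\Bigl[\sum_{i\in S}Z_i\min\{w_i,\gamma\}\Bigr]
\le2\sqrt n\cdot\OPT.
\]

\medskip
\noindent\textbf{Event 2: $o<y\le\mu$.}
Define
\[
Q(S)=\sum_{j\in S}\frac{w_j}{h_j}\,d_j(o),\qquad X(S)=\gamma+4K\,Q(S).
\]
Both are monotone in $S$, and $\E[Q(S)]\le\OPT/\sqrt n$. We claim that
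\begin{equation}\label{eq:overshoot}
\min\{1,y-o\}\le X(S).
\end{equation}
Let $m=\max\{b_1,o\}$, so that $\min\{1,m-o\}\le\gamma$. If $y\le m$, the claim follows. Otherwise, put $g=\frac12\min\{1,y-m\}$ and $u=m+g$. As $y>b_1$, we have $\phi(u)\ge y^+(a_1)\ge y\ge u+g$. Whether or not $\phi(u)$ is finite, this implies $\|S_u^+\|\ge g/K$, and so $w(S_u^+)\ge g/(2K)$ by Lemma~\ref{lem:strength}. Every $j\in S_u^+$ has $d_j(o)\ge\min\{h_j,g\}$ and thus contributes at least $\min\{w_j,g\}$ to $Q(S)$. Hence $Q(S)\ge g/(2K)$, that is, $\min\{1,y-m\}\le4KQ(S)$. This proves~\eqref{eq:overshoot}.

The excess of agent $1$ is at most $X(S)$. A harmed agent $i\ge2$ has $b_i<y$, and there are two possibilities.
\begin{itemize}
\item Some $j\in S$ with $j<i$ has $a_j\ge y$. Then the excess of $i$ is at most $\min\{h_j,y-o\}\le d_j(o)\le Q(S)$.
\item There is no such $j$. Then Lemma~\ref{lem:priority} gives $\mu(S\cup\{i\})<y\le\mu(S)$. By~\eqref{eq:sampling} and~\eqref{eq:overshoot}, the excess of $i$ is at most $\sqrt n\,\pi_iX(S)$.
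\end{itemize}
The inequality $\mu(S\cup\{i\})<\mu(S)$ requires $i\notin S$. Conditioning on $S\setminus\{i\}$ and using the monotonicity of $X$, we obtain
\[
\pi_i\,\E\bigl[\one[\mu(S\cup\{i\})<\mu(S)]\,X(S)\bigr]
\le\E\bigl[\one[\mu(S)<\mu(S\setminus\{i\})]\,X(S)\bigr].
\]
By the second part of Lemma~\ref{lem:priority}, the right-hand sides sum to at most $\E[X(S)]$. Thus Event~2 contributes at most
\[
(1+\sqrt n)\,\E[X(S)]+n\,\E[Q(S)]\le(3\sqrt n+8K)\cdot\OPT .
\]

Adding Step~1, the two events, and their reflections, the approximation ratio is at most
\[
1+5\sqrt{nL}+2\,(5\sqrt n+8K)\le48\sqrt{nL}.\qedhere
\]
\end{proof}

\section{Lower bounds for randomized mechanisms}\label{sec:lower}
We now show that the exponent in Theorem~\ref{thm:upper} cannot be improved, and that the assumption $\ell_1\ge1$ cannot be dropped. An agent who is shorter than the covering interval can push its edge beyond her own interval at no cost. To discourage this, a mechanism has to choose wasteful locations with some probability. In our construction these locations hurt a large group of bystanders, which limits how quickly the mechanism can give way to her.

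\begin{theorem}[Randomized lower bounds]\label{thm:lower}
Let $n\ge16$.
\begin{enumerate}
\item[(a)] There are lengths with $\ell_1=1$, taking three distinct values, for which every truthful-in-expectation mechanism has approximation ratio at least $\frac1{40}\sqrt{n/\log_2n}$.
\item[(b)] For every $\ell\in(0,1)$, there are lengths with $\ell_1=\ell$, taking two distinct values, for which every truthful-in-expectation mechanism has approximation ratio at least $n/(20\log_2n)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $\ell\in(0,1)$, and let $L=\log_2n$, $R=\lceil2L\rceil$, and $\varepsilon=2^{-R}\min\{\ell,1-\ell\}$. For $t\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots,2^R\varepsilon\}$, consider the profile consisting of
\begin{itemize}
\item $j$ \emph{movers} of length $\ell$ with plateau $[-t-(1-\ell),-t]$;
\item $k$ \emph{bystanders} of length $\ell$ with plateau $[-(1-\ell),0]$;
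\item $m$ \emph{short} agents of length $\varepsilon$ with plateau $[0,1-\varepsilon]$;
\item $\eta\in\{0,1\}$ agents of length $1$ with plateau $\{0\}$.
\end{itemize}
The locations $0$ and $-t$ show that
\begin{equation}\label{eq:opt}
\OPT\le jt\qquad\text{and}\qquad\OPT\le m\varepsilon+\eta t .
\end{equation}
Let $D_t(y)$ be the cost of a mover, so that $D_0(y)$ is the cost of a bystander. Take a truthful-in-expectation mechanism with ratio $\rho$, write $\E_t$ for the expectation over its output on profile $t$, and define $V(t)=\E_t[D_t(y)]/t$. We show that $V$ must fall from nearly $1$ to nearly $0$, but can fall only slowly.

\emph{The first profile.}
For $t=\varepsilon$, the costs of one mover and one short agent sum to at least $\varepsilon$ at every location. By~\eqref{eq:opt}, a short agent has expected cost at most $\rho j\varepsilon/m$. Hence
\[
V(\varepsilon)\ge1-\frac{\rho j}{m}.
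\]

\emph{Doubling $t$.}
If $2t\le2^R\varepsilon$, then for every $y$,
\begin{equation}\label{eq:pointwise}
D_t(y)\le\tfrac12D_{2t}(y)+D_0(y).
\end{equation}
Indeed, for $y\le-t$ we have $D_t(y)\le D_0(y)$. For $-t\le y\le0$ we have $D_t(y)=y+t\le\frac12(y+2t)=\frac12D_{2t}(y)$. For $y\ge0$ we have $D_t(y)\le t+D_0(y)$ and $D_{2t}(y)\ge2t$.

By Lemma~\ref{lem:group}, the movers at $t$ do not gain by claiming to be at $2t$, so $\E_t[D_t(y)]\le\E_{2t}[D_t(y)]$. By~\eqref{eq:opt}, $k\,\E_{2t}[D_0(y)]\le2\rho jt$. Combining these with~\eqref{eq:pointwise} gives
\[
V(t)\le V(2t)+\frac{2\rho j}{k}.
\]

\emph{The last profile.}
The second bound in~\eqref{eq:opt} and $m2^{-R}\le1/n$ give
\[
V(2^R\varepsilon)\le\frac{\rho}{j}\Bigl(\frac1n+\eta\Bigr).
\]

Suppose that $k,m\ge n/4$. Since $L\ge4$, we have $4+8R\le16L+12\le19L$. Chaining the inequalities above yields
\[
\frac1\rho\le\frac jm+\frac{2Rj}{k}+\frac1j\Bigl(\frac1n+\eta\Bigr)
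\le\frac{19Lj}{n}+\frac1j\Bigl(\frac1n+\eta\Bigr).
\]
For (a), take $\eta=1$ and $j=\lceil\sqrt{n/L}\rceil\le2\sqrt{n/L}$. The right-hand side is at most $40\sqrt{L/n}$. For (b), take $\eta=0$ and $j=1$. The right-hand side is at most $20L/n$. In both cases, splitting the remaining agents as evenly as possible between bystanders and short agents gives $k,m\ge n/4$.
\end{proof}

\section{Deterministic mechanisms}\label{sec:deterministic}
It remains to give the linear upper bound for arbitrary lengths, and to show that randomization is necessary in Theorem~\ref{thm:upper}.

\begin{theorem}[Exact deterministic ratio]\label{thm:deterministic}
Let $n\ge2$. For all public lengths, the priority rule applied to all agents is strategyproof and has approximation ratio at most $n-1$. Conversely, for every $\ell\in(0,1]$, no deterministic strategyproof mechanism has a smaller ratio for the lengths $(\ell,\ell/n^2,\dots,\ell/n^2)$.
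\end{theorem}

\begin{proof}
Let $y=\mu(\{1,\dots,n\})$. If $y<z\le a_i$, then by Lemma~\ref{lem:priority} the agent that is decisive at $z$ precedes $i$. The outcome thus stays below $z$ whatever $i$ reports, which proves~\eqref{eq:test}.

For the ratio, let $o$ be optimal, and assume by reflection that $o<y$. Every agent $i$ with $d_i(y)>d_i(o)$ has $b_i<y$. If there is no such agent, $y$ is optimal. Otherwise, all of them come after the agent $j$ that is decisive at $y$, and $a_j\ge y$. Each of them satisfies
\[
d_i(y)-d_i(o)\le\min\{h_j,y-o\}\le d_j(o).
\]
If $j\ge2$, there are at most $n-2$ such agents. If $j=1$, there are at most $n-1$, but $y\in P_1$, so agent $1$ saves $d_1(o)$. In both cases, $\SC(y)\le\SC(o)+(n-2)d_j(o)\le(n-1)\OPT$.

\emph{Matching lower bound.}
Let $\varepsilon=\ell/n^2$, and suppose that a strategyproof mechanism has ratio $\theta(n-1)$ with $\theta<1$. We consider only profiles in which the $n-1$ short agents share a plateau $[a,a+1-\varepsilon]$.

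Fix $a$, and place agent $1$ so that $b_1=a-\varepsilon$. Then $\OPT\le\varepsilon$, so each short agent has cost at most $\theta\varepsilon$. The output is therefore at least $a-\theta\varepsilon$. Agent $1$ would strictly prefer any location in $(a-\varepsilon,a-\theta\varepsilon)$, so no report of hers leads to such a location. The symmetric argument applies on the other side of the plateau. Hence, for every $a$ and every report of agent $1$, the cost of a short agent lies in
\[
[0,\theta\varepsilon]\cup\{\varepsilon\}.
\]

Now fix $b_1=0$, and let $V(a)$ be the cost of a short agent. By Lemma~\ref{lem:group}, $V(a)\le V(a')+|a-a'|$ for all $a$ and $a'$, so $V$ is continuous. Since $V(\varepsilon)\le\theta\varepsilon$, it follows that $V(a)\le\theta\varepsilon$ for every $a$. For $a=2$, the output therefore exceeds $1$, and agent $1$ has cost $\ell=n^2\varepsilon$. However, $\OPT\le(n-1)\varepsilon$, so the ratio exceeds $n-1$, a contradiction.
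\end{proof}

\section{Open questions}\label{sec:open}
A logarithmic factor separates our randomized bounds in each regime, and we do not know on which side it can be removed. In {\sc Sampled-Reach}, only the longest agent relies on truthfulness in expectation. For $\ell_1\ge1$, the optimal ratio of universally strategyproof mechanisms therefore remains between $\Omega(\sqrt{n/\log n})$ and $n-1$; a linear lower bound would separate the two notions of truthfulness polynomially. Finally, our lower bounds use lengths that differ by a factor polynomial in $n$. It would be interesting to determine the optimal ratio as a function of $\ell_1/\ell_n$, and so to connect these results with the constant ratios for equal lengths.

\end{document}
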